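# Risk bounds for hidden Markov mixtures with any number of states: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent mixtures of bounded densities, the estimation error of maximum likelihood can be bounded without reference to the number of components. We determine when this survives if the component labels form a Markov chain. The model contains all stationary finite-state hidden Markov processes whose chain mixes at a given geometric rate $\rho$. The emission densities are bounded above and below and come from a class that is totally bounded in the uniform norm. For every stationary ergodic source we find the limit of the maximized log-likelihood. For a target in the model, it follows that all approximate maximizers are consistent if and only if $\rho$ is below an explicit threshold. Below the threshold, for parametric base classes, we bound the Kullback–Leibler risk by $n^{-\gamma/(1+\gamma)+o(1)}$ with an explicit $\gamma\in(0,1]$. For a family of independent targets with $\gamma<1$, this is the exact exponent of the maximized log-likelihood ratio per observation.

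**Mathematics Subject Classification.** 62G07, 62G20, 62M05.

**Keywords and phrases.** Mixture density estimation, hidden Markov models, maximum likelihood, overfitting.

## 1. Introduction

Let $(\mathcal X,\lambda)$ be a probability space, and let $\mathcal H$ be a class of densities with respect to $\lambda$ such that

$$0<a\le\phi(x)\le b\qquad\text{for all }\phi\in\mathcal H,\ x\in\mathcal X.\tag{1}$$

When a $k$-component mixture from $\mathcal H$ is fitted by maximum likelihood, one expects a large $k$ to cause overfitting. The bound of Li and Barron [14] does contain a term that grows with $k$. Rakhlin, Panchenko and Mukherjee removed this term.

**Theorem 1.1** ([16], Cor. 2.2). *Suppose that $\mathcal H$ is indexed by a cube in $\mathbb R^d$, with $\log\phi_\theta(x)$ Lipschitz in $\theta$ uniformly in $x$. Given $n$ independent observations from a density $a\le f\le b$, the maximum likelihood estimator (MLE) $\hat f_k$ among $k$-component mixtures satisfies*

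$$\mathbb E D(f\|\hat f_k)-\inf_{g\in\operatorname{conv}\mathcal H}D(f\|g)\le\frac{c_1}{k}+\frac{c_2}{\sqrt n}.$$

Here $D$ is the Kullback–Leibler divergence. We ask whether the number of components remains harmless when the labels are dependent.

A hidden Markov model consists of a finite set of states, a transition matrix $P$, and a density $\phi_z\in\mathcal H$ for each state $z$. Started from a law $\nu$, it gives the word $w=(w_1,\dots,w_j)\in\mathcal X^j$ the density

$$g_\nu(w)=\sum_{z_0,\dots,z_j}\nu(z_0)\prod_{t=1}^jP(z_{t-1},z_t)\,\phi_{z_t}(w_t).$$

We write $|w|=j$, and $vw$ for a concatenation. The conditional density of the future given any observed past is again of the form $g_\nu$.

An unrestricted chain can store the whole sample, so some condition is needed. Fix $B\ge1$ and $0<\rho<1$. Let $\mathcal C$ be the class of models, **with any number of states**, such that

$$\|P^t(z,\cdot)-P^t(z',\cdot)\|_{TV}\le B\rho^t\qquad\text{for all }z,z'\text{ and }t\ge1.\tag{2}$$

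The limiting case $\rho=0$ gives the independent mixtures. Condition (2) holds with $B=1$ if all rows of $P$ dominate a common measure of mass $1-\rho$.

Under (2) there is a unique stationary law $\pi$. We discard the states with $\pi(z)=0$ and write $g=g_\pi$. Then

$$g_\nu\le g/\min\pi,\qquad g(vw)\le g(v)g(w)/\min\pi.\tag{3}$$

Let the sample $x_1^n=(x_1,\dots,x_n)$ come from a stationary ergodic process. By (3) and Lemma A.1, the expected log-likelihood per observation

$$L(g)=\lim_{n\to\infty}\tfrac1n\,\mathbb E\log g(x_1^n)$$

exists and is the almost sure limit of $\frac1n\log g(x_1^n)$. If the source is some $f\in\mathcal C$, we measure the error by the divergence rate $D(f\|g)=L(f)-L(g)$. For independent processes this is the usual divergence.

## 2. Main results

Condition (1) is assumed throughout. Let $\mathcal D(\mathcal H,\epsilon)$ be the covering number of $\mathcal H$ in the uniform norm. Put

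$$\phi^*(x)=\sup_{\phi\in\mathcal H}\phi(x),\qquad \phi^*(w)=\prod_t\phi^*(w_t),\qquad S=\int\phi^*\,d\lambda,$$

$$L^*=\sup_{g\in\mathcal C}L(g),\qquad M=\log\rho+\mathbb E\log\phi^*(x_1).$$

We call $\hat f_n\in\mathcal C$ an *approximate MLE* if its log-likelihood is almost surely within $o(n)$ of the supremum over $\mathcal C$.

**Theorem 2.1.** *Suppose that $\mathcal D(\mathcal H,\epsilon)<\infty$ for all $\epsilon>0$. For every stationary ergodic source, almost surely,*

$$\lim_{n\to\infty}\frac1n\log\sup_{g\in\mathcal C}g(x_1^n)=\max\{L^*,M\}.$$

*If $M<L^*$, every approximate MLE satisfies $L(\hat f_n)\to L^*$ almost surely. If $M\ge L^*$, then for each $\phi\in\mathcal H$ there is an approximate MLE whose finite-dimensional distributions converge to those of independent draws from $\phi$.*

For a source $f\in\mathcal C$ define

$$\rho_c=\exp\{L(f)-\mathbb E\log\phi^*(x_1)\}.$$

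**Corollary 2.2.** *In Theorem 2.1, let the source be $f\in\mathcal C$, and let $\mathcal H$ contain two different distributions. Then $D(f\|\hat f_n)\to0$ almost surely for every approximate MLE if and only if $\rho<\rho_c$.*

The rate below the threshold is expressed through

$$a_j(s)=\int\big(\rho^j\phi^*(w)\big)^sf(w)^{1-s}\,d\lambda^j(w),\qquad
\gamma=\sup\Big\{s\in(0,1):\ \limsup_{j\to\infty}a_j(s)^{1/j}<1\Big\}.$$

**Theorem 2.3.** *Suppose that $\mathcal D(\mathcal H,\epsilon)\le(A/\epsilon)^d$ for $\epsilon\le1$, that the source is $f\in\mathcal C$, and that $\rho<\rho_c$. Then $\gamma>0$. For every $\epsilon>0$ and all large $n$, the following holds with probability at least $1-e^{-\sqrt n}$. Every $\hat f\in\mathcal C$ with $\log\hat f(x_1^n)\ge\log f(x_1^n)-\sqrt n$ satisfies*

$$D(f\|\hat f)\le n^{-\frac{\gamma}{1+\gamma}+\epsilon}\qquad\text{and}\qquad\frac1n\log\frac{\hat f(x_1^n)}{f(x_1^n)}\le n^{-\frac{\gamma}{1+\gamma}+\epsilon}.$$

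**Corollary 2.4.** *Let $\mathcal H$ and $\hat f$ be as in Theorem 2.3. If $\rho S<1$, then for every $\epsilon>0$ and all large $n$,*

$$\sup_{f\in\mathcal C}\mathbb E D(f\|\hat f)\le n^{-1/2+\epsilon},\qquad \log\int\sup_{g\in\mathcal C}g\;d\lambda^n\le n^{1/2+\epsilon}.$$

*If $\rho S>1$, the last logarithm is at least $n\log(\rho S)-O(\log n)$.*

For the lower bound, let $\mathcal H$ be finite, and let the source be independent with marginal density $f$ and $0<\gamma<1$. Then $f_\gamma=(\rho\phi^*)^\gamma f^{1-\gamma}$ is a density. Choose $\phi^x\in\mathcal H$ measurably with $\phi^x(x)=\phi^*(x)$, and put $\psi=\int\phi^xf_\gamma(x)\,d\lambda(x)\in\operatorname{conv}\mathcal H$.

**Theorem 2.5.** *In this setting, suppose that $f=\rho\psi+(1-\rho)h$ for some $h\in\operatorname{conv}\mathcal H$. Then, in probability,*

$$\frac1n\log\sup_{g\in\mathcal C}\frac{g(x_1^n)}{f(x_1^n)}=n^{-\frac\gamma{1+\gamma}+o(1)}.$$

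**Remark 2.6.** Let $\mathcal X$ be finite and $\lambda$ uniform. Let $\phi_y$ emit the letter $y$ with probability $\theta\in(1/|\mathcal X|,1)$, and the other letters with equal probabilities. Then $\rho_c=e^{-H(f)}/\theta$, where $H(f)$ is the entropy rate. As the noise vanishes, the condition for consistency becomes $\log(1/\rho)>H(f)$: the chain must forget faster than the source produces information.

For an independent source and $1/S<\rho<\rho_c$, the number $\gamma$ solves $H_{1-\gamma}(f)=-\log(\rho\theta)$, where $H_{1-\gamma}$ is the Rényi entropy. Suppose that $f=\sum_yp_y\phi_y$ with $p$ close to, but different from, the uniform law. Then $\rho f_\gamma(y)/|\mathcal X|\le p_y$ for all $y$. Theorem 2.5 therefore applies on the whole interval $(1/S,\rho_c)$, on which $\gamma$ takes every value in $(0,1)$.

## 3. Discussion of the results

For a parametric base class and a target in the model there are three regimes.

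| Mixing rate | Unpenalized maximum likelihood |
|---|---|
| $\rho<1/S$ | risk at most $n^{-1/2+o(1)}$, uniformly in the target |
| $1/S<\rho<\rho_c$ | risk at most $n^{-\gamma/(1+\gamma)+o(1)}$, with $0<\gamma<1$ |
| $\rho\ge\rho_c$ | some approximate maximizers are inconsistent |

In the first regime the exponent of Theorem 1.1 persists. In the third, a chain that stores the sample gains $\log\phi^*$ per observation and pays only $\log(1/\rho)$ for obeying (2). In the second, storing the whole sample does not pay, but storing rare words of logarithmic length can. The logarithm in Corollary 2.4 is the minimax regret for individual sequences [18], so that regret jumps from at most $n^{1/2+o(1)}$ to linear at $\rho=1/S$.

Earlier work on hidden Markov likelihoods restricts the size of the model or penalizes it. Consistency is proved for a fixed number of states in [2, 13], and for misspecified parametric models in [4]. Unbounded orders are handled by penalties in [5, 6]. The closest risk bound is the oracle inequality of Lehéricy [12], which concerns a penalized MLE with $O(\log n)$ states. The prediction bounds of [8, 17] for $k$-state models need no mixing, but grow with $k$. The results above use no penalty, no bound on the number of states, and no upper bound on a transition density.

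They have three limitations. Unlike [16], the rates require a target in the model and polynomial uniform covering numbers, and they lose a factor $n^{o(1)}$. The inconsistency in Corollary 2.2 concerns approximate maximizers; for an exact maximizer and $\rho>\rho_c$, we prove only that $\frac1n\log\hat f_n(x_1^n)-L(\hat f_n)$ stays bounded away from zero. Similarly, Theorem 2.5 shows that the second bound of Theorem 2.3 is sharp, but gives no lower bound on the divergence of an exact maximizer.

Several ingredients are borrowed. The proof of Theorem 2.1 combines subadditivity and compactness, as in [13], with an inequality of the Doeblin–Fortet type used for quasi-compact operators [10]. The proof of Theorem 2.3 develops the sampling idea behind the $1/k$ term of [14]. Sampling $K$ states would leave $K^2$ transition parameters. We keep their number close to $K$ by combining splitting [15], rejection sampling with shared proposals [9], and the reuse of randomness along a walk on a sparse graph [1]. Fractional moments and rare stretches are familiar from disordered pinning models [7].

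## 4. Proofs

The letter $c$ denotes a large constant whose value may change between occurrences. It never depends on $n$, on the model $g$, or on the number of states of $g$.

**Theorem 4.1.** *Under the assumptions of Theorem 2.1, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal C}\Big[\frac1n\log g(x_1^n)-\max\{L(g),M\}\Big]\le0.$$

*Proof.* Let $\overline g=\max_zg_z$ and $\underline g=\min_zg_z$. Then

$$\overline g(vw)\le\overline g(v)\overline g(w),\qquad \underline g(vw)\ge\underline g(v)\underline g(w).\tag{4}$$

If $|v|=j$ and $u(z)=g_z(w)$, then $a^jP^ju(z)\le g_z(vw)\le\phi^*(v)P^ju(z)$. By (2), the oscillation of $P^ju$ is at most $B\rho^j\overline g(w)$. Hence

$$\overline g(vw)\le(b/a)^j\,\underline g(vw)+B\rho^j\phi^*(v)\,\overline g(w).\tag{5}$$

Since $\mathcal H$ is totally bounded, $\mathcal X$ has finite partitions on whose cells all members of $\mathcal H$ have arbitrarily small oscillation. So, for each $j$, the functions $\overline g$ and $\underline g$ on $\mathcal X^j$ form totally bounded families. The set of pairs $(\overline g,\underline g)$ therefore has compact closure $\mathcal K$ under uniform convergence on each $\mathcal X^j$. Inequalities (4) and (5) hold throughout $\mathcal K$.

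Fix a pair $(\overline g_0,\underline g_0)\in\mathcal K$. By Lemma A.1, $j^{-1}\log\overline g_0(x_1^j)$ and $j^{-1}\log\underline g_0(x_1^j)$ converge to constants $\overline L$ and $\underline L$. Apply (5) to the sample with $|w|=rj$ and let $j\to\infty$. Stationarity and convergence in probability give

$$(r+1)\overline L\le\max\{\log(b/a)+(r+1)\underline L,\ M+r\overline L\}.$$

If $\overline L>M$, the first entry must be the maximum, and $r\to\infty$ gives $\overline L\le\underline L$. Thus $\overline L\le\max\{\underline L,M\}$ in all cases. Given $\epsilon>0$, we can choose $j$ with

$$j^{-1}\mathbb E\log\overline g_0(x_1^j)\le\max\{j^{-1}\mathbb E\log\underline g_0(x_1^j),M\}+\epsilon.$$

Consider all $g\in\mathcal C$ for which $\log\overline g$ and $\log\underline g$ are within $\epsilon$ of $\log\overline g_0$ and $\log\underline g_0$ on $\mathcal X^j$. Cut the sample into blocks of length $j$, apply (4), and average over the $j$ offsets. This gives

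$$\log g(x_1^n)\le\frac1j\sum_{t=0}^{n-j}\log\overline g_0(x_{t+1}^{t+j})+n\epsilon+2j\log b.$$

Also $L(g)\ge j^{-1}\mathbb E\log\underline g_0(x_1^j)-\epsilon$ by (4). By the ergodic theorem, the upper limit in the statement, restricted to these $g$, is at most $3\epsilon$. Finitely many such neighborhoods cover $\mathcal K$. ∎

*Proof of Theorem 2.1.* Theorem 4.1 gives the upper bound, and fixed models give the lower bound $L^*$.

For the lower bound $M$, take states $0,1,\dots,n$. State $0$ emits a given $\phi$. State $t\ge1$ emits some $\phi_t\in\mathcal H$ with $\phi_t(x_t)\ge(1-1/n)\phi^*(x_t)$. With $\nu=(1-1/n)\delta_0+\delta_1/n$, set

$$P(0,\cdot)=P(n,\cdot)=\nu,\qquad P(t,\cdot)=\rho\,\delta_{t+1}+(1-\rho)\nu\quad(1\le t<n).$$

This model $g^{(n)}$ lies in $\mathcal C$. It has $\pi(1)\ge(1-\rho)/n$ and $\pi(0)\ge1-1/((1-\rho)n)$. For $n\ge2$,

$$g^{(n)}(x_1^n)\ge\frac{1-\rho}{4n}\,\rho^{n-1}\phi^*(x_1^n).\tag{6}$$

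This proves the formula for the limit. If $M\ge L^*$, then $g^{(n)}$ is the required approximate MLE. If $M<L^*$, Theorem 4.1 shows that every approximate MLE has $\max\{L(\hat f_n),M\}\ge L^*-o(1)$. ∎

*Proof of Corollary 2.2.* Here $L^*=L(f)$, so $M<L^*$ means $\rho<\rho_c$. If $\rho\ge\rho_c$, choose $\phi\in\mathcal H$, a set $E$ and $\eta>0$ with $\int_Ef\ge\int_E\phi+4\eta$. Choose $j$ with $B\rho^j\le\eta$.

Consider the event that the frequency of $E$ among $x_j,x_{2j},\dots,x_{tj}$ exceeds $\int_E\phi+3\eta$. Its probability under $f$ tends to one as $t\to\infty$. For large $n$, its probability under $g^{(n)}$ is at most $e^{-t\eta^2/2}$, by (2) and Azuma's inequality. Data processing gives $D(f\|g^{(n)})\ge\eta^2/(2j)$. ∎

The next lemma is used for both the upper and the lower bounds on rates.

**Lemma 4.2.** *Let $f,g\in\mathcal C$ satisfy $\int\min(f,g)\,d\lambda^l\ge\eta>0$. There is $c_0=c_0(\eta,a,b,B,\rho)$ such that, for all initial laws $\nu,\nu'$ and all $u$,*

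$$\int(f_\nu/g_{\nu'})^{1/c_0}f_\nu\,d\lambda^u\le2^{1+u/l}.$$

*In particular, $D(f\|g)\le c_0/l$.*

*Proof.* Choose $j$ with $2B\rho^j\le\eta/2$. By (2), the laws of the letters $j+1,\dots,j+l$ under $f_\nu$ and $g_{\nu'}$ overlap in mass at least $\eta/2$. Bounding the first $j$ emission densities below by $a$ gives

$$\int\min(f_\nu,g_{\nu'})\,d\lambda^{j+l}\ge\eta':=a^j\eta/2.$$

Under $f_\nu$, the likelihood ratio $R_t=g_{\nu'}(x_1^t)/f_\nu(x_1^t)$ is a martingale. Let $\tau$ be the first time that $R_t\le\eta'/2$, capped at $j+l$. By concavity,

$$\eta'\le\mathbb E\min(1,R_\tau)\le\eta'/2+\mathbb P(\tau=j+l).$$

Also $R_t\ge a\eta'/(2b)$ for $t\le\tau$.

At time $\tau$ start a new round with the updated initial laws, and continue in this way. Each round adds at most a constant to $\log(f_\nu/g_{\nu'})$. Each lasts at least $l$ steps with conditional probability at least $\eta'/2$. The number of rounds that meet the first $u$ letters is thus dominated by a sum of $\lfloor u/l\rfloor+1$ independent geometric variables. This gives the first claim, and Jensen's inequality gives the second. ∎

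We turn to Theorem 2.3. By (3), $a_{i+j}(s)\le c_fa_i(s)a_j(s)$ for a constant $c_f$. By bounded convergence, $a_j(u/j)\to(\rho/\rho_c)^u$ for fixed $u>0$. Hence $c_fa_j(u/j)<1$ for some $j>u$, and $\gamma>0$.

Fix $0<s<\gamma$. By Jensen's inequality, $a_j(s)$ decays exponentially. Using (3), choose $\rho<\rho_0<\rho_1<1$ so that the functions

$$U_0(w)=\rho_0^{|w|}\phi^*(w),\qquad U(w)=\rho_1^{|w|}\phi^*(w)$$

satisfy

$$\int U^sf_\nu^{1-s}\,d\lambda^j\le ce^{-j/c}\qquad\text{for all }\nu,j.\tag{7}$$

In the proof of Theorem 2.3, constants depend on $f$ only through these choices.

Fix an integer $m>3/s$, on which constants may also depend. Put

$$Q=\lceil n^{1/((1+s)m)}\rceil,\qquad K=Q^m,\qquad l=\lfloor n/(KQ^3)\rfloor,\qquad J=\lceil c\log n\rceil.$$

Note that $lK^{-s}\le Q^{-3}$. We approximate an arbitrary $g\in\mathcal C$ by a random model with about $KQ$ parameters.

*Moves.* Choose $t_0$ with $r:=B\rho^{t_0}<\min(\rho_0^{t_0},1/2)$. By (2), for each $z$ there is a measure $\alpha_z\le\min(P^{t_0}(z,\cdot),\pi)$ of mass exactly $1-r$. Inspect the chain every $t_0$ steps. If it has passed from $z$ to $z'$, declare a stop with probability $\alpha_z(z')/P^{t_0}(z,z')$.

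A *move* is the path from one stop to the next, time $0$ counting as a stop. Its length $\ell$ satisfies $\mathbb P(\ell=it_0)=(1-r)r^{i-1}$, whatever the starting state. In particular $\mathbb E\rho_0^{-\ell}<\infty$. Given its start and length, its final state has law at most $2\pi$. We take the constant in $J$ so large that $\mathbb P(\ell>J)$, $2^{1-J}$ and $(\rho_0/\rho_1)^J$ are at most $n^{-2}$.

*Rules.* A *rule* assigns to each state $z$ and each possible length $\ell\le J$ a law for $(\phi_1,\dots,\phi_\ell,z')$, the emission densities and the final state. The moves of $g$ define the true rule.

A *sampled rule* is a deterministic rule drawn as follows. Draw $J$ independent proposals from $\pi$, common to all $(z,\ell)$. For each $(z,\ell)$, select $z'$ by rejection sampling from the first $J-1$ proposals, each trial succeeding with probability $1/2$. Then draw the densities from their true conditional law given $z'$. If all trials fail, use the last proposal and a fixed density from $\mathcal H$.

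Let $F^0$ be the mean of a sampled rule. It dominates $1-n^{-2}$ times the true rule, and its final state has law at most $2\pi$.

*Arrays.* An *array* $\mathbf F$ contains a rule $F_{q,\omega}$ for each phase $q\in\mathbb Z/3m$ and each seed $\omega\in\{1,\dots,Q\}^m$. It drives a chain with states $\sigma=(q,\omega,z)$. In one move, the phase increases by one, and the seed drops its oldest symbol and gains a fresh uniform one. A length is drawn from the law of $\ell$ conditioned on $\ell\le J$. Then the rule indexed by the new phase and seed is applied to $z$. After $m$ moves the seed is uniform and independent of its former value.

Let $\mathbf F^0$ have every rule equal to $F^0$. For $q=1,\dots,3m$, obtain $\mathbf F^q$ from $\mathbf F^{q-1}$ by replacing the $K$ rules of phase $q$ with independent sampled rules. We write $\mathbb E'$ for expectation over this sampling.

For each of these arrays define a law $\mu_q$ on the states of phase $q$. Under $\mu_q$ the seed is uniform. Given the seed, $z$ is uniform on the list of proposals of $F_{q,\omega}$ if that rule is sampled, and has law $\pi$ otherwise. After $m$ or more moves ending in phase $q$, the law of the state is at most $J\mu_q$.

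*Weights.* The *weight* of a run of moves for a word $w$ is the expectation of $\prod_t\phi_t(w_t)$ on the event that the run has total length $|w|$. A run of at most $4m$ moves has weight at most $cU_0(w)$. If it also has at least $m$ moves and ends in phase $q$, the part of the weight that ends in $\sigma'$ is at most

$$cJ\,U_0(w)\,\mu_q(\sigma').\tag{8}$$

This remains true conditionally on the seed held $m$ moves before the end.

Let $V(w)$ be the sum of the weights of runs of $0,1,2,\dots$ moves started from $\mu_q$, summed also over $q$. For functions of words write $(u_1*u_2)(w)=\sum_{w=vv'}u_1(v)u_2(v')$, with empty words allowed. Both $U*U_0$ and $U_0*U$ are at most $cU$. For $x\in\mathcal X^n$ and small $\delta>0$ put

$$Z(\mathbf F,\delta)=\sum_{p\ge0}\delta^p\,\big(U*(V*U)^{*p}\big)(x).$$

This is a likelihood in which the array may be interrupted, at price $\delta$, by a stretch scored with $U$.

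**Lemma 4.3.** *Let $\delta_*=(cJ)^{3m}/K$. For large $n$, every $g\in\mathcal C$ and every $x\in\mathcal X^n$,*

$$\mathbb E'\log Z(\mathbf F^{3m},\delta_*)\ge\log g(x)-\log(cK).$$

*Proof.* Decompose the paths of $g$ into moves. Replacing those of length at most $J$ by moves of $\mathbf F^0$ costs a factor at most $(1-n^{-2})^{-n}$. A longer move that ends in $z'$ has weight at most $cU_0(w)\pi(z')\le K^{-1}U(w)\pi(z')$. An unfinished last move has weight at most $cU(w)$. Therefore

$$g(x)\le cK\,Z(\mathbf F^0,1/K).\tag{9}$$

Now condition on $\mathbf F^{q-1}$. Call the $3m$ moves of phases $q-2m+1,\dots,q+m$ a *block*. Let $T(w)$ be the matrix of its weights, indexed by the initial and final states. Put $\mu=\mu_{q+m}$, which is unaffected by the sampling of phase $q$, and

$$Y=\sum_{p\ge0}\mu\,T^{*p}\mathbf 1.$$

A run reaches a block boundary after between $m$ and $4m$ moves, unless it ends earlier. It then consists of complete blocks and fewer than $3m$ further moves. By (8), $V\le cJ\,U_0*Y*U_0$. Hence

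$$Z(\mathbf F^{q-1},\delta)\le\Phi(T):=\sum_{p\ge0}(cJ\delta)^p\,\big(U*(Y*U)^{*p}\big)(x).$$

When $cJ\delta<1$, $\Phi$ is a polynomial with nonnegative coefficients in the entries of the matrices $T(w)$, where $w$ ranges over the subwords of $x$.

Let $T',Y',V'$ refer to $\mathbf F^q$. Split the weight of a block according to the seed of its phase-$q$ move. This expresses each entry $T'(w)(\sigma,\sigma')$ as an average of $K$ independent nonnegative variables. The average has mean $T(w)(\sigma,\sigma')$, and by (8) each variable is at most $cJU_0(w)\mu(\sigma')$. With $\delta'=cJ/K$, Lemma A.2 gives

$$\mathbb E'\log\Phi(T'+\delta'U_0\mathbf 1\mu)\ge\log\Phi(T).$$

The added matrix has rank one, so the substitution turns $Y$ into

$$\sum_{p\ge0}Y'*(\delta'U_0*Y')^{*p}\le\sum_{p\ge0}V'*(\delta'U*V')^{*p}.$$

Collecting terms by the number of factors $V'$, we obtain

$$\Phi(T'+\delta'U_0\mathbf 1\mu)\le Z(\mathbf F^q,\ cJ\delta+\delta').$$

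Iterating over $q=1,\dots,3m$, starting from (9), proves the lemma. ∎

Started from any $\mu_q$, the chain of $\mathbf F^{3m}$ visits only proposals. It can therefore be described by a *table*. For each phase, seed, fresh symbol, proposal index and length, the table lists the next index and at most $J$ members of $\mathcal H$. The table determines $Z$, and its size does not depend on $g$.

Call a table *separated* if there is a set $E\subset\mathcal X^l$ with $f(E)\ge4/5$ and the following property. From every state of the table and for every $u\ge l/2$, the letters $u+1,\dots,u+l$ form a word of $E$ with probability at most $1/5$.

**Lemma 4.4.** *For large $n$, if $D(f\|g)>c/l$, then the table of $\mathbf F^{3m}$ is separated with probability at least $2/3$.*

*Proof.* By Lemma 4.2 with $\eta=1/10$, there is $E_0\subset\mathcal X^l$ with $f(E_0)\ge9/10$ and $g(E_0)\le1/10$.

Let $\Lambda=3mJ$, which bounds the length of a block. Call a word *good* if $U(w)\le Kf(w)$, and *bad* otherwise. For each length $j$, (7) gives

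$$\int_{\rm bad}f\,d\lambda^j\le cK^{-s},\qquad\int_{\rm good}U\,d\lambda^j\le cK^{1-s}.\tag{10}$$

Let $E$ consist of the words of $E_0$ that have no bad subword of length at most $\Lambda$. Since $l\Lambda K^{-s}\to0$, we have $f(E)\ge4/5$.

Call the positions $u+1,\dots,u+l$ the *window*. Let $p_q$ be the supremum, over initial states and $u\ge(q+1)\Lambda$, of the probability under $\mathbf F^q$ that the window shows a word of $E$. In bounding $p_0$ we may assume $u\le2\Lambda$, by the Markov property. Coupling with the true moves and using (2) then gives $p_0\le1/10+o(1)$.

To compare $p_q$ with $p_{q-1}$, condition on $\mathbf F^{q-1}$ and use the blocks of Lemma 4.3. The first $m$ moves of a block have the same law under both arrays. Call the remaining $2m$ moves its *core*. The *record* of a core consists of its length, its final state, and those of its letters that fall in the window. If these letters form a bad word, replace the record by a single failure symbol and stop the chain. A failure rules out $E$. So the event of interest is determined by the records and the outcomes of the other moves.

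The law of a record depends on the initial state $\sigma$ of the core and on the interval $I\subset\{1,\dots,\Lambda\}$ of positions that fall in the window. Let $h^2(\sigma,I)$ be the squared Hellinger distance between its laws under the two arrays.

As in Lemma 4.3, the new density at each point is an average of $K$ independent variables whose mean is the old density. These variables are at most $1$ at the failure symbol. For length $j$, final state $\sigma'$ and recorded word $w$, they are at most $cJ\rho_0^j\phi^*(w)\mu(\sigma')\le cJU(w)\mu(\sigma')$. Lemma A.2(i) and (10) give

$$\mathbb E'h^2(\sigma,I)\le cJ\Lambda K^{-s}.$$

Whatever the start of a block, its core starts from a law bounded by $J\mu_{q-m}$. The squared Hellinger distance for one block is therefore at most

$$\Delta_q=J\sum_\sigma\mu_{q-m}(\sigma)\sum_Ih^2(\sigma,I),\qquad\text{where}\quad\mathbb E'\Delta_q\le J^cK^{-s}.$$

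Run $\mathbf F^q$ to the first block boundary within distance $(q+1)\Lambda$ of the window. Its distance is at least $q\Lambda$, and at most $2l$ further blocks cover the window. Lemma A.3 gives $p_q\le p_{q-1}+\sqrt{2l\Delta_q}$. Since $\mathbb E'\,l\Delta_q\le J^cQ^{-3}\to0$, we have $p_{3m}\le1/5$ with probability tending to one, uniformly in $g$. Finally, $(3m+1)\Lambda\le l/2$ for large $n$. ∎

*Proof of Theorem 2.3.* Fix a table, and let $Z$ be its value of $Z(\mathbf F,\delta_*)$ at the sample. On each $\mathcal X^j$, the function $V/(3m)$ is bounded by the density of the table's process, started from the average of the $\mu_q$. We claim that

$$\int V^sf_\nu^{1-s}\,d\lambda^j\le ce^{-\kappa j},\tag{11}$$

with $\kappa=0$ for every table and $\kappa=1/(cl)$ for a separated table.

The first case is Hölder's inequality. For the second, cut the word into stretches of length $2l$. Given the past, the second half of a stretch lies in $E$ with probability at most $1/5$ under the table, and at least $4/5-B\rho^l$ under $f_\nu$. The two conditional laws are thus at total variation distance at least $1/2$, and Lemma A.3 applies to each stretch.

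Expand $Z$ according to the lengths of its factors and use $(\sum y_i)^s\le\sum y_i^s$. Integrate from right to left with (7) and (11). In the term of order $p$, extract the factor $e^{-\kappa n}$. The lengths of the factors $V$ can be chosen in at most $\binom{n+p}{p}$ ways, and the remaining sums contribute at most $c^{p+1}$. Hence

$$\mathbb E\Big(\frac Z{f(x_1^n)}\Big)^s\le ce^{-\kappa n}\sum_{p\ge0}\binom{n+p}p(c\delta_*^s)^p\le c\exp(cn\delta_*^s-\kappa n).\tag{12}$$

Group the tables by rounding their densities to a $1/n$-net of $\mathcal H$. There are at most $\exp(cKQJ^4)$ groups. Within a group, $Z$ varies by a factor at most $(1+2/(an))^n\le c$.

Put $R=KQ^2$. Both $KQJ^4$ and $n\delta_*^s$ are $o(R)$, while $n/l\ge RQ$ and $\sqrt n=o(R)$. Apply (12) and Markov's inequality to one table from each group, and to one separated table from each group that contains one. With probability at least $1-e^{-\sqrt n}$,

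$$Z\le e^Rf(x_1^n)\ \text{ for all tables},\qquad Z\le e^{-6R}f(x_1^n)\ \text{ for all separated tables}.\tag{13}$$

Assume (13). Lemma 4.3 gives $\log(g/f)(x_1^n)\le2R$ for every $g\in\mathcal C$.

Now suppose that $\log(g/f)(x_1^n)\ge-\sqrt n$, and sample a table from $g$. The variable $R+\log f(x_1^n)-\log Z$ is nonnegative, and by Lemma 4.3 its mean is at most $3R$. So $Z\ge e^{-5R}f(x_1^n)$ with probability at least $1/2$. By (13), such a table is not separated. Lemma 4.4 then forces $D(f\|g)\le c/l$.

Both $R/n$ and $1/l$ are $O(n^{(-s+3/m)/(1+s)})$. Taking $s$ close to $\gamma$ and $m$ large completes the proof. ∎

*Proof of Corollary 2.4.* If $\rho S<1$, choose $\rho_1<1/S$. Hölder's inequality gives (7) for every $s\in(0,1]$, with constants that do not depend on $f$. Since $D(f\|g)\le\log(b/a)$, the risk bound follows from the preceding proof.

Next take $s=1$. Lemma 4.3 does not involve $f$, and it shows that $\sup_gg\le cK\sup Z$, the last supremum being over tables. With $\kappa=0$, (12) reads $\int Z\,d\lambda^n\le ce^{cn\delta_*}$. Summing over the groups and taking $m$ large gives the second bound. The last assertion follows by integrating (6). ∎

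*Proof of Theorem 2.5.* The function $s\mapsto\log a_1(s)$ is convex, vanishes at $0$ and $\gamma$, and is negative between them. Its derivative at $0$ is therefore negative, so $\rho<\rho_c$, and Theorem 2.3 gives the upper bound. Its derivative at $\gamma$ is $\beta:=\int f_\gamma\log(\rho\phi^*/f)\,d\lambda>0$.

Fix a small $\epsilon>0$, and now put

$$K=n^{1/(1+\gamma)},\qquad j=\lceil\beta^{-1}\log(Kn^{\epsilon/2})\rceil,\qquad p=(Kn^\epsilon)^{-\gamma}.$$

Let $\mathcal T$ be the set of $w\in\mathcal X^j$ with $K\le\rho^j\phi^*(w)/f(w)\le Kn^\epsilon$. Then $f_\gamma^{\otimes j}(\mathcal T)\to1$, and $pf_\gamma^{\otimes j}\le f^{\otimes j}$ on $\mathcal T$.

We may therefore generate each of the $\lfloor n/j\rfloor$ consecutive blocks of the sample as follows. With probability $p$, draw a word from $f_\gamma^{\otimes j}$ and enter it in a dictionary. If that word lies in $\mathcal T$, use it as the block, and call the block *planted*. In all other cases, draw the block independently from the residual density, which is at most $f^{\otimes j}/(1-p)$. With probability tending to one, the dictionary has size $N=(1+o(1))Kn^{-\gamma\epsilon}/j$, and at least $N/2$ blocks are planted.

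Define a model $g$ in which each step is independently *off* with probability $1-\rho$ and *on* otherwise. Off steps emit from $h$. Each run of on steps chooses a dictionary word $w$ uniformly and emits from $\phi^{w_1},\phi^{w_2},\dots$, and from $\psi$ once the word is exhausted. Realizing $h$ and $\psi$ by their components gives a finite-state chain. All its rows share the mass $1-\rho$ on the off states, so $g\in\mathcal C$.

Given any past, the conditional probability that the chain is off is at least $(1-\rho)a/b$. On a planted block $w$ we thus have

$$\frac{g(w\mid\text{past})}{f(w)}\ge\frac{\rho^j\phi^*(w)}{cNf(w)}\ge\frac{n^{\gamma\epsilon}}c.\tag{14}$$

It remains to bound the loss elsewhere. If every on step emitted independently from $\psi$, the process would be exactly $f$. Given $N$, the density of a run of length $i$ is an average of $N$ independent terms, each with mean $\psi^{\otimes i}$ and bounded by $(\phi^*)^{\otimes i}$. By Lemma A.2(i), for $0\le t\le1$ the expected squared Hellinger distance between the two laws of a run is at most

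$$\sum_{i\ge1}\rho^{i-1}\int\min\Big(2\psi^{\otimes i},\frac{(\phi^*)^{\otimes i}}N\Big)d\lambda^i\le cN^{-t}\sum_{i\ge1}\Big(\int(\rho\psi)^{1-t}(\rho\phi^*)^t\,d\lambda\Big)^i.$$

Since $\rho\psi\le f-(1-\rho)a$, the last integral is less than $1$ at $t=\gamma$, and hence at some $t\in(\gamma,1)$.

Take $l=\lceil n/N\rceil$. If $\epsilon$ is small enough, $lN^{-t}\to0$. By Lemma A.3, the law of the first $l$ letters after an off state is then within $o(1)$ of $f^{\otimes l}$ in total variation, in probability. Consequently $\int\min(f,g)\,d\lambda^l\ge(1-\rho)/2$ with probability tending to one.

Condition on the dictionary and the planted blocks. The other letters form at most $N+1$ gaps. Their joint density is at most $(1-p)^{-n/j}\le e^{cN}$ times that of independent draws from $f$. Let $W$ be the sum over the gaps of $\log(f(\text{gap})/g(\text{gap}\mid\text{past}))$. Applying Lemma 4.2 to one gap after another gives

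$$\mathbb Ee^{W/c_0}\le e^{cN}2^{N+1+n/l}.$$

So $W\le cN$ with probability tending to one. Together with (14), this yields

$$\log\frac{g(x_1^n)}{f(x_1^n)}\ge\frac N2(\gamma\epsilon\log n-c)-cN\ge N$$

for large $n$. Since $\epsilon$ is arbitrarily small, the theorem follows. ∎

## 5. Appendix A

**Lemma A.1** (Subadditive ergodic theorem [11]). *Let $(x_t)$ be stationary and ergodic. Let $u$ be a measurable function of words with $u(vw)\le u(v)+u(w)$ and $|u(w)|\le c|w|$ for nonempty words. Then $u(x_1^n)/n$ converges almost surely and in $L_1$ to $\inf_j\mathbb Eu(x_1^j)/j$.*

**Lemma A.2.** *(i) Let $Y$ be a sum of finitely many independent variables with values in $[0,v]$, where $v>0$, and let $y=\mathbb EY$. Then*

$$\mathbb E\log(Y+v)\ge\log y,\qquad\mathbb E(\sqrt Y-\sqrt y)^2\le\min(v,2y).$$

*(ii) Let $\Phi$ be a polynomial with nonnegative coefficients, and let $y_e\ge0$. If bounded variables $Y_e\ge0$ satisfy $\mathbb E\log Y_e\ge\log y_e$ for every coordinate $e$, then $\mathbb E\log\Phi(Y)\ge\log\Phi(y)$.*

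*Proof.* (i) Write $Y=\sum\xi_i$ and assume $y>0$. By independence, and because $v-\xi_i\ge0$,

$$y\,\mathbb E\frac1{Y+v}\le\sum_i\mathbb E\frac{\xi_i}{Y-\xi_i+v}\le1.$$

Jensen's inequality gives the first claim. The second follows from $(\sqrt Y-\sqrt y)^2\le\min\{(Y-y)^2/y,\ Y+y\}$ and $\operatorname{Var}Y\le vy$.

(ii) This is the inequality behind the EM algorithm [3]. Assume $\Phi(y)>0$, and weight the monomials by their shares of $\Phi(y)$. Jensen's inequality gives $\log\Phi(Y)-\log\Phi(y)\ge\sum_{e:\,y_e>0}n_e\log(Y_e/y_e)$ with nonrandom $n_e\ge0$. Now take expectations. ∎

**Lemma A.3.** *Let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. If at each of $N$ steps the conditional laws of two processes, given any common past, satisfy $h^2\le\Delta$, then their joint laws are within $\sqrt{N\Delta}$ in total variation. Also, for $0<s<1$ there is $\eta_s>0$ such that $\|p-p'\|_{TV}\ge1/2$ implies $\int p^sp'^{1-s}\le1-\eta_s$.*

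*Proof.* We may assume $\Delta\le2$. Successive integration shows that the joint laws have affinity at least $(1-\Delta/2)^N$, so their squared Hellinger distance is at most $N\Delta$. Total variation is at most $h$. The second claim follows by integrating the elementary inequality $sp+(1-s)p'-p^sp'^{1-s}\ge\min(s,1-s)(\sqrt p-\sqrt{p'})^2$. ∎
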